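# A general equivalence between sketches and coresets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of $N$ nonnegative losses can be summarized by a coreset, which is a small weighted subset of the data, or by a sketch, which is a short bit string with an arbitrary decoder. Whether sketches can be fundamentally smaller has so far been decided one loss at a time, or for Boolean losses. This work settles the question, up to logarithmic factors, for all nonnegative losses. If every subset of the data has an $S$-bit sketch with relative error $\epsilon$, then for any fixed $\delta>0$ the data have a coreset of $O(S\log^2(N/\epsilon))$ points with relative error $(2+\delta)\epsilon$. The factor 2 is sharp: below it, there are data with logarithmic-size sketches and only linear-size coresets. The coreset is found by repeated subsampling and linear programming, without access to the sketch. The result has a converse, and it extends to randomized sketches that answer each query only with constant probability. In particular, every coreset lower bound is also a memory lower bound for arbitrary data structures.

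## 1 Introduction

Many learning algorithms access their data only through a total loss function, and can be run instead on any summary that approximates this function. *Coresets* retain and reweight a few of the original data points [1, 2]. They can be passed to existing solvers, and they inherit structure such as convexity and sparsity from the data. *Sketches* may store anything, e.g., random projections [3], moments, or synthetic examples [4], and may decode it in any way. This freedom raises a basic question: is there a loss that can be summarized in few bits, but not by few data points?

The question has mostly been approached by proving bit lower bounds for a particular loss and comparing them with known coreset sizes. Examples include graph cuts [5, 6], $\ell_p$ regression [7], Euclidean clustering [8], and logistic regression [9]. For submodular hypergraphs, Kenneth and Krauthgamer [10] pose the two size questions side by side, and show that a general encoding can take far fewer bits than any reweighted subgraph. However, a single hyperedge is expensive to write down, so this does not show that many hyperedges must be retained.

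Two general tools are available. First, for $\{0,1\}$-valued losses, Brakensiek and Guruswami [11, Thm. 1.1] bound coreset size by a quantity called non-redundancy, which is at most the sketch size. The resulting comparison loses a factor $\epsilon^{-2}\log^6N$. Second, two subsets with the same sketch give a partial colouring of low discrepancy [12], and repeated halving along such colourings gives a coreset [13]; Wei and Yi [14] use discrepancy to prove bit lower bounds for range counting. But halving incurs the error of the sketch about $\log N$ times. It is informative only if the sketch stays small at error $\epsilon/\log N$, which need not be the case.

This article shows that the error of the sketch need only be paid twice, for any nonnegative losses. The main results are as follows, where an approximation $G$ of $F$ has *distortion* $\kappa$ if $F\le G\le\kappa F$.

- An $S$-bit sketch of bounded distortion $\kappa$ implies a coreset of $O(S\log^2N)$ points with any fixed distortion above $\kappa^2$ (Theorem 4.4). Below $\kappa^2$, a constant fraction of the data may be required (Proposition 3.1).
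- Sketches that succeed on each query with constant probability imply random coresets with the same kind of guarantee (Theorem 4.5).
- If reweighted data can also be sketched and $\kappa\le2$, then $O(S)$ points suffice for distortion $\kappa^{O(\log^*N)}$ (Theorem 4.6).

The proof adapts the density-restoring partitions of Göös, Pitassi and Watson [15], using the notion of spread from work on sunflowers [16]. The algorithm follows the subsample-optimize template for Bayesian coresets. Campbell [17] analyzes that template through geometric contraction of a residual under an alignment assumption; here the contraction is derived from the existence of a sketch. All proofs are in Appendix A.

**Notation.** Inequalities between functions or vectors hold pointwise. The indicator vector of $T\subseteq[N]$ is $1_T$, and $\|w\|_0$ is the number of nonzero entries of $w$. Logarithms are natural unless marked, $\log^*$ is the iterated logarithm, and constants in $O(\cdot)$ in formal statements are universal.

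## 2 Background

The data are functions $f_1,\dots,f_N:\Theta\to[0,\infty)$, where $N\ge2$ and $\Theta$ is an arbitrary set of queries. For $w\in\mathbb R_+^N$ and $T\subseteq[N]$, write
$$F_w=\sum_n w_nf_n,\qquad F_T=\sum_{n\in T}f_n,\qquad F=F_{[N]}.$$
A *coreset of distortion $\lambda$* is a vector $w\in\mathbb R_+^N$ with $F\le F_w\le\lambda F$. Its size is $\|w\|_0$. After rescaling, distortion $\lambda$ is the same as relative error $(\lambda-1)/(\lambda+1)$.

**Definition 2.1.** For $S\ge1$ and $\kappa>1$, an *$S$-bit sketch of distortion $\kappa$* consists of a map $\sigma:2^{[N]}\to\{0,1\}^S$ and functions $G_s:\Theta\to\mathbb R$ such that
$$F_T(\theta)\le G_{\sigma(T)}(\theta)\le\kappa F_T(\theta)\qquad\text{for all }T\subseteq[N],\ \theta\in\Theta.$$
A *for-each sketch* is a random pair $(\sigma,G)$ for which these inequalities hold with probability at least $2/3$ for each fixed $T$ and $\theta$.

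The definition is deliberately permissive. There is no computational restriction, and the decoder may know $f_1,\dots,f_N$. Any sketching algorithm for a class of inputs closed under deleting points therefore qualifies, as does the memory state of a streaming algorithm. Some requirement on subsets is needed, since such a decoder already knows $F$.

Randomized sketches that answer all queries at once with probability $2/3$ are covered at a cost of $\lceil\log_2N\rceil$ extra bits. Indeed, since $2^N3^{-N}<1$, some list of $N$ seeds contains a successful seed for every $T$.

## 3 Lower bounds on coreset size

This section identifies the most that could follow from an $S$-bit sketch. The coreset may need $S$ points at any distortion: take $f_n(\theta)=\mathbb 1[\theta=n]$ for $n\le S$, and $f_n=0$ otherwise. More importantly, the coreset cannot in general match the distortion of the sketch.

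**Proposition 3.1.** For every $N$ and $\kappa>1$, there are data with a $\lceil\log_2(N+1)\rceil$-bit sketch of distortion $\kappa$ for which every coreset of distortion $\lambda$ satisfies
$$\|w\|_0\ \ge\ \frac{\kappa^2-\lambda}{(\kappa-1)(\kappa+\lambda)}\,N.$$

In the example, a query can multiply any chosen set of losses by $\kappa$. A sketch can ignore this effect. A coreset suffers it once when the query selects the retained points, and again in the other direction when the query selects the discarded points.

## 4 Upper bounds on coreset size

This section shows that, up to logarithmic factors, these are the only two obstructions. Throughout, $T\sim p$ means that $T$ contains each $n$ independently with probability $p_n\in[0,1]$.

All samples with the same sketch have nearly the same loss function, so any one of them can stand in for their average. If that average were spread evenly over the data, the sample would be a coreset. Conditioning on the sketch may instead force certain points into the sample; call these the *core*. Lemma 4.1 shows that the core is small and that the rest of the sample remains spread out, even if one repeatedly removes the core and sketches again.

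**Lemma 4.1 (Core partition).** Let $T\sim p$, and let $\sigma_1,\dots,\sigma_L:2^{[N]}\to\{0,1\}^S$ be arbitrary maps. There are successively finer partitions $\mathcal P_1,\dots,\mathcal P_L$ of the possible values of $T$, and sets $\emptyset=C_0\subseteq C_1\subseteq\dots\subseteq C_L\subseteq T$ depending on $T$, such that

- (a) $C_{l-1}$, $C_l$ and $\sigma_l(T\setminus C_{l-1})$ are constant on each cell of $\mathcal P_l$;
- (b) $q_l:=\mathbb E[1_{T\setminus C_l}\mid\mathcal P_l]\le2p$;
- (c) $\mathbb E|C_L|\le L(S+2)$.

The construction of $\mathcal P_l$ and $C_l$ does not use $\sigma_{l+1},\dots,\sigma_L$.

One step of this construction is not enough. The error of the sketch is relative to the loss of the whole sample, and at some queries the core accounts for nearly all of that loss. Rescaling the sample to the size of the data then magnifies the error by a factor of up to $N$. However, for a fixed query, the successive cores cannot all carry a large share of the remaining loss unless that loss becomes negligible. Which steps are good depends on the query, but an average with geometrically *increasing* weights works for all queries at once. This gives the main tool of the article.

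**Lemma 4.2 (Basic exchange).** Suppose the data have an $S$-bit sketch of distortion $\kappa$. Let $\eta\in(0,1]$, $L\in\mathbb N$, $g\ge(\kappa-1)\eta$ and $h\ge(\kappa-1)(1+\eta)^{1-L}$. For $T\sim p$, there are vectors $u,q$ depending on $T$ such that
$$0\le u\le1_T,\qquad 0\le q\le2p,\tag{1}$$
$$F_q\le(\kappa+g)F_u+hF,\qquad(1-g)F_u\le\kappa F_q+hF,\tag{2}$$
and $\mathbb E\|q\|_1\ge\|p\|_1-L(S+2)$.

Thus a constant fraction of the weight can be exchanged for a vector supported on the sample. The constraints (1) and (2) are linear and do not involve the sketch, so the exchange can be found by optimization. Algorithm 1 repeats it on the residual weight $\nu$. Each unit of weight is exchanged at most once, which is why the errors do not compound.

Given $g,\zeta\in(0,1/10]$ and $r\ge\max\{1,N/S\}$, define
$$\eta=\min\Big\{1,\frac g{\kappa-1}\Big\},\quad R=\Big\lceil4\log\frac r\zeta\Big\rceil,\quad h=\frac g{Rr},\quad L=1+\Big\lceil\frac2\eta\log\frac{Rr}\eta\Big\rceil,\quad M=2L(S+2).\tag{3}$$

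**Algorithm 1: Iterated subsample-optimize construction**

1. Set $\nu=1_{[N]}$ and $w=0$.
2. Repeat $R$ times, stopping early if $\nu=0$:
   - Set $\tau=\|\nu\|_1/M$. For each $n$ with $\nu_n\ge\tau$, add $\nu_n$ to $w_n$ and set $\nu_n=0$.
   - Set $p=\nu/\tau$ and draw $T\sim p$.
   - Choose $(u,q)$ to maximize $\|q\|_1$ subject to (1) and (2).
   - Set $w\leftarrow w+\tau u/2$ and $\nu\leftarrow\nu-\tau q/2$.
3. For each $n$ with $\nu_n>\zeta$, add $\nu_n$ to $w_n$ and set $\nu_n=0$.
4. Return $(w,\nu)$.

**Proposition 4.3.** The output of Algorithm 1 always satisfies $0\le\nu\le\zeta$ and
$$F-F_\nu\le(\kappa+g)F_w+gF,\qquad(1-g)F_w\le\kappa(F-F_\nu)+gF.\tag{4}$$
If the data have an $S$-bit sketch of distortion $\kappa$, then $\mathbb E\|w\|_0\le2MR$.

Discarding the residual yields the main result.

**Theorem 4.4.** Suppose the data have an $S$-bit sketch of distortion $\kappa$. For every $\gamma\in(0,1]$, they have a coreset of distortion $(1+\gamma)\kappa^2$ and size
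$$O\Big(\Big(1+\frac{\kappa-1}\gamma\Big)\,S\log^2\frac{\kappa N}\gamma\Big).$$
With $g=\zeta=\gamma/10$ and $r=N$, a fixed multiple of the output of Algorithm 1 always has this distortion, and has this size in expectation.

The distortion guarantee holds whether or not a sketch exists. One may therefore try $S=1,2,4,\dots$ until $S\ge N$, and keep the smallest output. This single procedure competes with every sketch. For finite $\Theta$, each round is a linear program with at most $2N$ variables and $2|\Theta|$ constraints besides (1).

For-each sketches can be much smaller than sketches that answer all queries at once. They also have coreset counterparts.

**Theorem 4.5.** Suppose the data have an $S$-bit for-each sketch of distortion $\kappa$, and let $\gamma,\beta\in(0,1]$. There is a random $w\in\mathbb R_+^N$ that always satisfies
$$\|w\|_0=O\Big(\Big(1+\frac{\kappa-1}\gamma\Big)\,S\log^3\frac{\kappa N}{\gamma\beta}\Big),$$
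and for each $\theta$ satisfies $F(\theta)\le F_w(\theta)\le(1+\gamma)\kappa^2F(\theta)$ with probability at least $1-\beta$.

Finally, the logarithms in Theorem 4.4 can be removed at a small cost in distortion, provided the construction can be applied to its own output.

**Theorem 4.6.** Let $\kappa\in(1,2]$. Suppose that for every $v\in\mathbb R_+^N$, the data $(v_nf_n)_{n=1}^N$ have an $S$-bit sketch of distortion $\kappa$. Then there is a coreset of size $O(S)$ and distortion $\kappa^{O(\log^*N)}$.

## 5 Upper bound applications

### 5.1 Equivalence of sketch size and coreset size

In terms of relative error, Theorem 4.4 reads as follows.

**Corollary 5.1.** Let $\epsilon\in(0,1/2]$ and $\delta\in(0,1]$. An $S$-bit sketch with relative error $\epsilon$ implies a coreset with relative error $(2+\delta)\epsilon$ and size $O(\delta^{-1}S\log^2(N/(\delta\epsilon)))$.

By Proposition 3.1, any fixed relative error below $2\epsilon/(1+\epsilon^2)$ may require $\Omega(N)$ points, so the constant 2 cannot be reduced. The corollary also turns coreset lower bounds into memory lower bounds. If some $N$-point instance needs $m$ points at relative error $3\epsilon$, then every sketch with relative error $\epsilon$ needs $\Omega(m/\log^2(N/\epsilon))$ bits.

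A sketch for the data is also a sketch for each subset, so every subset has a small coreset. The converse holds as well, with no assumption on the magnitude or precision of the weights.

**Proposition 5.2.** Let $m\ge1$ and $\gamma\in(0,1]$. If every subset of the data has a coreset of size at most $m$ and distortion $\lambda$, then the data have a sketch of distortion $(1+\gamma)\lambda$ with $O(m\log(\lambda N/\gamma))$ bits.

### 5.2 Negative weights, nonlinear decoders, and synthetic data

Suppose every subset can be summarized with relative error $\epsilon$ by $m$ data points and $b$ further bits. This is a sketch with $O(m\log N+b)$ bits, so Corollary 5.1 gives an ordinary coreset with relative error $3\epsilon$ and size
$$O\big((m\log N+b)\log^2(N/\epsilon)\big).$$
Negative weights, additive offsets, and medians of several estimators therefore save at most polylogarithmic factors in size, at this error, when the stored numbers have logarithmic bit length. Likewise, $m$ synthetic examples with $d$ coordinates of logarithmic bit length can be replaced by $md\,\mathrm{polylog}(N/\epsilon)$ real examples.

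### 5.3 Coresets by counting

To prove that small coresets exist, it now suffices to describe the *total* loss concisely. For example, Theorem 4.5 converts the $\tilde O(n/\epsilon)$-bit for-each sketches of Laplacian quadratic forms on $n$ vertices [18] into random subgraphs with $\tilde O(n/\epsilon)$ edges. The existence of such subgraphs was originally proved using short cycle decompositions [19]. As another example, the $\tilde O(\epsilon^{-1/2})$ coreset bound for the one-dimensional absolute loss [20] extends to all convex losses on a grid.

**Corollary 5.3.** Let $\Theta=[K]$, and suppose each $f_n:[K]\to\{0,\dots,B\}$ has nondecreasing increments, where $B\ge1$. For $\epsilon\in(0,1]$, there is a coreset of distortion $(1+\epsilon)^3$ and size $O(\epsilon^{-1/2}\log^4(NKB/\epsilon))$.

## 6 Conclusions

For sums of nonnegative losses, the number of bits needed to sketch all subsets and the number of points needed to build coresets for them determine each other up to logarithmic factors. Passing from sketches to coresets squares the distortion, and this is unavoidable. It remains open whether $O(S)$ points suffice at distortion near $\kappa^2$, and whether the factor $(\kappa-1)/\gamma$ is needed. The results also have computational limitations: Algorithm 1 is efficient only when the constraints (2) can be listed or separated efficiently, and Theorem 4.5 is an existence statement.

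## A Proofs

**Proof of Proposition 3.1.** Let $\Theta=2^{[N]}$, with $f_n(\theta)=\kappa$ if $n\in\theta$ and $f_n(\theta)=1$ otherwise. Since $F_T\le\kappa|T|\le\kappa F_T$, storing $|T|$ is a sketch of distortion $\kappa$.

Let $w$ be a coreset of distortion $\lambda$ with support $C$, where $|C|=m$. The queries $[N]\setminus C$ and $C$ give, respectively,
$$\kappa N-(\kappa-1)m\le\|w\|_1,\qquad\kappa\|w\|_1\le\lambda\big(N+(\kappa-1)m\big).$$
Eliminating $\|w\|_1$ gives the result. ∎

**Proof of Lemma 4.1.** Discard indices with $p_n=0$ and values of $T$ with probability zero. Break all ties by a fixed rule, and write $p^I=\prod_{n\in I}p_n$. For a nonempty event $A$ on which $C\subseteq T$, define
$$D(A,C)=\log_2\frac{p^C}{\mathbb P(A)}.$$
This is nonnegative because $\mathbb P(A)\le\mathbb P(C\subseteq T)=p^C$. Begin with the trivial partition $\mathcal P_0$ and the empty core, for which $D=0$. We refine each cell $A$ of $\mathcal P_{l-1}$, with core $C$, in two steps.

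First, split $A$ into at most $2^S$ parts $B$ according to $\sigma_l(T\setminus C)$. Conditional on $A$, the mean of
$$D(B,C)-D(A,C)=\log_2\frac1{\mathbb P(B\mid A)}$$
is the entropy of the split, which is at most $S$.

Second, for each part $B$, set $B_1=B$. While $B_j$ is nonempty, choose an inclusion-maximal $I_j\subseteq[N]\setminus C$ such that
$$\mathbb P(I_j\subseteq T\mid B_j)\ge2^{|I_j|}p^{I_j}.\tag{5}$$
Such a set exists because the empty set satisfies (5). Make $A_j=B_j\cap\{I_j\subseteq T\}$ a cell of $\mathcal P_l$ with core $C\cup I_j$, and set $B_{j+1}=B_j\setminus A_j$. Each $A_j$ is nonempty by (5), so the process terminates. Property (a) holds by construction.

For $n\notin C\cup I_j$, maximality gives
$$\mathbb P(n\in T\mid A_j)=\frac{\mathbb P(I_j\cup\{n\}\subseteq T\mid B_j)}{\mathbb P(I_j\subseteq T\mid B_j)}<2p_n.$$
The entries of $q_l$ on the core are zero, so (b) holds.

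Let $\pi_j=\mathbb P(B_j\mid B)$. By (5),
$$D(A_j,C\cup I_j)+|I_j|\le D(B,C)+\log_2(1/\pi_j).$$
Conditional on $B$, the last term has mean
$$\sum_j(\pi_j-\pi_{j+1})\log_2\frac1{\pi_j}\le\int_0^1\log_2\frac1x\,dx<2.$$
Hence the expectation of $D+|C_l|$, with $D$ evaluated at the cell containing $T$, increases by at most $S+2$ per level. Since $D\ge0$, (c) follows. ∎

**Proof of Lemma 4.2.** Apply Lemma 4.1 with every $\sigma_l$ equal to the sketch map. Define
$$\alpha_l=\frac{(1+\eta)^l}{\sum_{k=1}^L(1+\eta)^k},\qquad u=\sum_{l=1}^L\alpha_l1_{T\setminus C_l},\qquad q=\sum_{l=1}^L\alpha_lq_l.$$
Then (1) holds by (b). By (c),
$$\mathbb E\|q\|_1=\sum_l\alpha_l\,\mathbb E|T\setminus C_l|\ge\|p\|_1-L(S+2).$$

Let $X_l=F_{T\setminus C_l}$ and $Y_l=X_{l-1}-X_l=F_{C_l\setminus C_{l-1}}$. By (a), any two outcomes $T,T'$ in one cell of $\mathcal P_l$ have the same sketch after $C_{l-1}$ is removed. Therefore $X_{l-1}(T)\le\kappa X_{l-1}(T')$ as functions on $\Theta$. Averaging over either outcome yields
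$$\mathbb E[X_{l-1}\mid\mathcal P_l]\le\kappa X_{l-1},\qquad X_{l-1}\le\kappa\,\mathbb E[X_{l-1}\mid\mathcal P_l].\tag{6}$$
The function $Y_l$ is the same for all outcomes in a cell, so $\mathbb E[X_{l-1}\mid\mathcal P_l]=F_{q_l}+Y_l$. Substituting this and $X_{l-1}=X_l+Y_l$ into (6) gives
$$F_{q_l}\le\kappa X_l+(\kappa-1)Y_l,\qquad X_l\le\kappa F_{q_l}+(\kappa-1)Y_l.\tag{7}$$
Now $\alpha_{l+1}-\alpha_l=\eta\alpha_l$, $\alpha_1\le(1+\eta)^{1-L}$, and $X_0\le F$. Summation by parts gives
$$\sum_{l=1}^L\alpha_lY_l=\alpha_1X_0+\sum_{l=1}^{L-1}(\alpha_{l+1}-\alpha_l)X_l-\alpha_LX_L\le(1+\eta)^{1-L}F+\eta F_u.$$
Thus $(\kappa-1)\sum_l\alpha_lY_l\le hF+gF_u$. Averaging (7) with weights $\alpha_l$ proves (2). ∎

**Proof of Proposition 4.3.** In each round $p\in[0,1]^N$. The feasible set is compact and contains $(0,0)$, so a maximizer exists. Since $\tau q/2\le\tau p=\nu$, the residual stays nonnegative and never increases. In particular, $\tau\le N/M\le r$. Step 3 ensures $\nu\le\zeta$.

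Let $z$ be the vector of all weight moved directly from $\nu$ to $w$. Let $\bar u$ and $\bar q$ be the sums of $\tau u/2$ and $\tau q/2$ over all rounds. At termination,
$$w=z+\bar u,\qquad1_{[N]}-\nu=z+\bar q.$$
The sum of $\tau h/2$ over all rounds is at most $Rrh/2=g/2$. Summing (2) therefore gives
$$F_{\bar q}\le(\kappa+g)F_{\bar u}+gF,\qquad(1-g)F_{\bar u}\le\kappa F_{\bar q}+gF.$$
Adding $F_z\le(\kappa+g)F_z$ and $(1-g)F_z\le\kappa F_z$, respectively, proves (4). For later use, note that this argument applies to each query separately, and remains valid if $h$ in (2) is replaced by $2h$.

Now suppose a sketch exists. By (3) and $\log(1+\eta)\ge\eta/2$,
$$(\kappa-1)\eta\le g,\qquad(\kappa-1)(1+\eta)^{1-L}\le\frac{(\kappa-1)\eta}{Rr}\le h.$$
So Lemma 4.2 provides a feasible pair in every round. Condition on the past, and let $m=\tau M$ be the residual mass at the start of a round. The mass $m'$ at its end satisfies
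$$\mathbb Em'=\tau\|p\|_1-\frac\tau2\,\mathbb E\|q\|_1\le\frac\tau2\|p\|_1+\frac\tau2L(S+2)\le\frac m2+\frac m4.$$
After $R$ rounds, the expected mass is at most $N(3/4)^R\le N\zeta/r\le S\zeta$. Step 3 therefore adds at most $S$ points in expectation.

In each round, every point moved directly carries mass at least $\tau$, and $\mathbb E|T|$ is the remaining mass divided by $\tau$. The round thus adds at most $m/\tau=M$ points in expectation. Hence $\mathbb E\|w\|_0\le MR+S\le2MR$. ∎

**Proof of Theorem 4.4.** For $0<g\le1/10$, expanding both sides shows that
$$(1+g)(1+2g)\le(1+10g)(1-g)(1-2g).\tag{8}$$
Take $g=\zeta=\gamma/10$ and $r=N$. Since $0\le F_\nu\le gF$, (4) gives
$$(1-2g)F\le(\kappa+g)F_w,\qquad(1-g)F_w\le(\kappa+g)F.$$
By (8) and $\kappa+g\le\kappa(1+g)$, the vector $\frac{\kappa+g}{1-2g}w$ is a coreset of distortion at most
$$\frac{(\kappa+g)^2}{(1-g)(1-2g)}\le(1+\gamma)\kappa^2.$$
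Its expected size is at most $2MR=O(SLR)$. Here $R=O(\log(N/\gamma))$, $L=O(\eta^{-1}\log(\kappa N/\gamma))$, and $\eta^{-1}\le1+10(\kappa-1)/\gamma$. Some outcome has size at most the expectation. ∎

**Proof of Theorem 4.5.** Take $g=\zeta=\gamma/10$ and $r=N$. The parameters $\eta,R,h,L$ in (3) then do not depend on $S$. Set $\rho=\min\{h,\beta/(4LR)\}$. By Hoeffding's inequality, taking the median of $O(\log(1/\rho))$ independent copies gives a sketch with $S'=O(S\log(1/\rho))$ bits that fails on each fixed $(T,\theta)$ with probability at most $\rho^2$.

Run Algorithm 1 with $S'$ in place of $S$, and with one change. In each round, draw $L$ fresh independent copies of the amplified sketch, apply Lemma 4.1 to their maps, and define $(u,q)$ as in the proof of Lemma 4.2. The bounds (1) and the bound on $\mathbb E\|q\|_1$ hold for arbitrary maps. So $0\le\nu\le\zeta$ and $\mathbb E\|w\|_0\le2MR$ as before.

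Fix $\theta$ and a round, and condition on the earlier rounds. Let $E_l$ be the event that copy $l$ fails on $(T\setminus C_{l-1},\theta)$. The set $T\setminus C_{l-1}$ is independent of copy $l$, so $\mathbb P(E_l)\le\rho^2$. Let $b_l$ be the conditional probability of $E_l$ given all $L$ copies and the cell of $\mathcal P_l$. By Markov's inequality, $\mathbb P(b_l>\rho)\le\rho$. Hence, with probability at least $1-2L\rho$, no $E_l$ occurs and every $b_l\le\rho$.

On this event, compare the realized $T$ with any $T'$ in its cell of $\mathcal P_l$. If copy $l$ succeeds for $T'$, the two values of $X_{l-1}$ at $\theta$ are within a factor $\kappa$ of each other. The remaining outcomes $T'$ have conditional probability at most $\rho$, and both values always lie in $[0,F(\theta)]$. Therefore (6) holds at $\theta$ with $\rho F(\theta)$ added to each right side. The rest of the proof of Lemma 4.2 gives (2) at $\theta$ with $h+\rho\le2h$ in place of $h$.

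By a union bound over rounds, (4) holds at $\theta$ with probability at least $1-2LR\rho\ge1-\beta/2$. Rescale $w$ as in the proof of Theorem 4.4. Finally, condition on $\|w\|_0\le4MR$. This event has probability at least $1/2$, so the failure probability at most doubles. The size bound follows from $\log(1/\rho)=O(\log(\kappa N/(\gamma\beta)))$. ∎

The next lemma is Beck's pigeonhole argument [12] in multiplicative form.

**Lemma A.1.** Under the hypothesis of Theorem 4.6, if $v\in\mathbb R_+^N$ has $\|v\|_0=n\ge6S$, there is $v'\in\mathbb R_+^N$ supported within the support of $v$ such that $\|v'\|_0\le7n/8$ and $F_v/\kappa\le F_{v'}\le\kappa F_v$.

*Proof.* At least $2^{n-S}$ subsets of the support share a sketch value for the data $(v_if_i)$. By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most $2^ne^{-n/8}<2^{n-S}$ subsets. So two subsets $T,T'$ with the same sketch differ in more than $n/4$ elements, and we may assume $|T'\setminus T|\ge n/8$.

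Set $v'=v\,(1+1_T-1_{T'})$ entrywise, which vanishes on $T'\setminus T$. The functions $F_{v1_T}$ and $F_{v1_{T'}}$ are within a factor $\kappa$ of each other, and both are at most $F_v$. Hence $|F_{v'}-F_v|\le(1-1/\kappa)F_v$. The result follows since $2-1/\kappa\le\kappa$. ∎

**Proof of Theorem 4.6.** We first describe one stage. Suppose the current weights have support size $rS$ with $r\ge6$. Treat the corresponding weighted functions as the data, with total $F$. Set
$$k=\lceil8\log r\rceil,\qquad g=\frac{\kappa-1}{10},\qquad\zeta=\frac{2^{-k}}{10}.$$
Then $\eta=1/10$ and $R,L=O(\log r)$. Proposition 4.3 gives $(w,\nu)$ satisfying (4), with $\nu\le\zeta$ and $\|w\|_0=O(S\log^2r)$.

Since $(7/8)^k\le1/r$, at most $k$ applications of Lemma A.1 turn $\nu$ into a vector $\nu'$ with fewer than $6S$ nonzero entries. Convexity on $[1,2]$ gives $\kappa^k-1\le(\kappa-1)2^k$, so
$$|F_{\nu'}-F_\nu|\le(\kappa^k-1)\zeta F\le gF.$$
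For $w'=w+\nu'$, (4) now implies
$$(1-2g)F\le(\kappa+g)F_{w'},\qquad(1-g)F_{w'}\le(\kappa+2g)F.$$
By (8), a multiple of $w'$ has distortion at most $(1+10g)\kappa^2=\kappa^3$.

One stage thus costs a factor $\kappa^3$ in distortion and replaces $r$ by at most $c\log^2r$, for a universal $c$. Choose a universal $r_0\ge6$ such that $c\log^2(c\log^2r)\le\log r$ for all $r\ge r_0$. Start from unit weights and stop once $r<r_0$. Every two stages replace $r$ by at most $\log r$, so there are $O(\log^*N)$ stages. ∎

**Proof of Corollary 5.1.** Apply Theorem 4.4 with $\kappa=(1+\epsilon)/(1-\epsilon)\le3$ and $\gamma=\delta\epsilon$, so that $(\kappa-1)/\gamma\le4/\delta$. Distortion $\lambda$ corresponds to relative error $\tanh(\frac12\log\lambda)$. Since $\tanh$ is subadditive on $[0,\infty)$, distortion $(1+\gamma)\kappa^2$ gives relative error at most $2\epsilon+\gamma/2$. ∎

**Proof of Proposition 5.2.** Discard functions that are identically zero, and assume without loss of generality that $m\le N$. We first claim that every $B\subseteq[N]$ with $|B|>m$ contains an index $j$ with $f_j\le2\lambda F_{B\setminus\{j\}}$.

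Suppose not. Then each $i\in B$ has a query $\theta_i$ with $f_i(\theta_i)>2\lambda F_{B\setminus\{i\}}(\theta_i)$. In particular, $f_i(\theta_i)>0$ and $F_B(\theta_i)\le2f_i(\theta_i)$. Let $v$ be a coreset for $B$ of size at most $m$. Evaluating $F_v\le\lambda F_B$ at $\theta_i$ gives $v_i\le2\lambda$. Some $j\in B$ has $v_j=0$, and then $f_j\le F_B\le F_v\le2\lambda F_{B\setminus\{j\}}$, a contradiction.

Given $T$, repeated deletion therefore gives $B\subseteq T$ with $|B|\le m$ and $F_T\le\Lambda F_B$, where $\Lambda=(1+2\lambda)^N$. Let $w$ be a coreset for $T$ of size at most $m$. For $n$ in its support, let
$$t_n=\max\{t:tf_n\le F_B\}.$$
This number is positive, finite, and determined by $(n,B)$. Since $w_nf_n\le\lambda\Lambda F_B$, we have $w_n\le\lambda\Lambda t_n$.

Round each nonzero $w_n$ up to the nearest number $w_n'$ of the form $\frac{\gamma t_n}{2m}(1+\gamma/2)^{k_n}$ with integer $k_n\ge0$. Then
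$$F_T\le F_{w'}\le(1+\gamma/2)F_w+(\gamma/2)F_B\le(1+\gamma)\lambda F_T.$$
Each $k_n$ is $O(\gamma^{-1}\log(2m\lambda\Lambda/\gamma))$, so it takes $O(\log(\lambda N/\gamma))$ bits. The sketch stores $B$, the support of $w$, and these exponents. ∎

**Proof of Corollary 5.3.** For a subset $T$, let $\phi=F_T$ and $\Delta(\theta)=\phi(\theta+1)-\phi(\theta)$. Both take integer values of magnitude at most $NB$, and $\Delta$ is nondecreasing. Classify integers by their sign and the bit length of their magnitude, with zero in its own class. Since $\phi$ has at most two monotone pieces, $[K-1]$ splits into $O(\log(NB))$ intervals on which the classes of both $\phi$ and $\Delta$ are constant.

On one such interval $[a,b]$, let $V=\min\phi$ and $s=\min|\Delta|$. Then $(b-a)s\le|\phi(b)-\phi(a)|\le V$, and $\Delta$ varies by at most $s$. With $k=\lceil\epsilon^{-1/2}\rceil$, split $[a,b]$ into at most $2k$ intervals, each of length at most $(b-a)/k$ and with $\Delta$ varying by at most $s/k$. On each of these, the chord of $\phi$ lies above $\phi$ and exceeds it by at most $(b-a)s/k^2\le\epsilon\phi$.

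Storing all endpoints, their values, and $\phi(K)$ gives a sketch of distortion $1+\epsilon$ with $O(\epsilon^{-1/2}\log^2(NKB))$ bits. Apply Theorem 4.4 with $\gamma=\epsilon$. ∎
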